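# How Much Utility Can Parameter Distortion Gain in Privacy-Preserving Federated Learning? The Sharp Factor $(d+1)^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) protects private data by distorting the model parameters that clients upload. Zhang, Chen and Yang measure utility by the squared distance to the optimal parameter, and suggest that distortion may sometimes improve it. We determine how large this improvement can be for smooth convex losses. In dimension $d$, isotropic Gaussian distortion of any fixed variance divides the mean squared error, averaged over rounds, by less than $(d+1)^2$. This holds for every dataset, sampling probability and number of rounds. The constant is optimal for every $d\ge2$, even in the steady state of strongly convex training. At condition number $\kappa$, the largest gain is $\Theta(\min\{d^2,\kappa\})$ for isotropic Gaussian distortion and $\Theta(\kappa)$ for arbitrary unbiased distortion. The main tool is a sharp bias-variance inequality for noisy nonexpansive iterations, a time-dependent counterpart of the Kannan–Lovász–Simonovits bound on the radius of an isotropic convex body.

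**Keywords:** federated learning, privacy, utility, lower bound, bias-variance decomposition

## 1 Introduction

In horizontal federated learning (HFL), clients train a shared model by sending local updates to a server [3]. These updates can reveal training records [4], so clients often add noise before uploading. The noise is usually treated as a cost.

Zhang, Chen and Yang [1] ask when this cost can be avoided. They score a parameter by its squared distance to the optimum and average the resulting *utility loss* over rounds. Their Theorem 5.1 states an upper bound containing a negative term, and they remark that protection may therefore increase utility. This raises the question studied here: **how negative can the utility loss be?**

There is no gain within a single round, since independent centered noise adds exactly its variance to the mean squared error. Over many rounds the situation changes. Mini-batch training with a constant learning rate is biased on nonquadratic losses. Distortion changes where later gradients are evaluated, and this can remove more bias than it adds variance. We show that the effect can be large, and we find its exact limit.

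### 1.1 Our Contribution

The *gain* is the error of undistorted training divided by the error of distorted training, both averaged over rounds.

- We prove that isotropic Gaussian distortion has gain less than $(d+1)^2$ (**Theorem 5.1**). No strong convexity, bounded domain or stationarity is assumed. The proof rests on a new bias-variance inequality (**Lemma 5.2**).
- We prove that every unbiased distortion has gain at most $(\kappa+1)^2/(4\kappa)$ at condition number $\kappa$ (**Theorem 5.4**). This includes unbiased compression and noise correlated across rounds.
- For every $d\ge2$, we construct strongly convex instances whose steady-state gain approaches $(d+1)^2$ (**Theorem 6.1**).
- We match both bounds up to absolute constants for all $d\ge2$ and $\kappa\ge6$ (**Theorems 6.2 and 6.3**). In particular, without isotropy no bound in terms of dimension alone exists.

## 2 Related Work

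**Privacy-Utility Trade-off.** The no-free-lunch theorem of [2] bounds a weighted sum of privacy leakage and utility loss from below, under an assumption on the probability of near-optimal parameters. The work [1] seeks a corresponding upper bound. Lower bounds for private convex optimization, such as [5], concern worst-case datasets. Our bounds hold on every dataset and compare training with and without distortion.

**Noise and Model Accuracy.** Posterior sampling can provide privacy without further noise [6], and gradient noise can improve the test accuracy of neural networks [7, 8]. For strongly convex losses, Dieuleveut, Durmus and Bach [9] analyze the stationary bias of constant-step stochastic gradient descent, and Ding et al. [10] bound its error from below. These estimates depend on the curvature of the loss. We know of no earlier bound on the gain that depends only on the dimension.

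**Convex Geometry.** The closest mathematical result is due to Kannan, Lovász and Simonovits [11]. A convex body with centroid zero and identity covariance lies in the ball of radius $\sqrt{d(d+2)}$. Hence, if $Y$ is uniform on a convex body containing $x$, then
$$\|\mathbb EY-x\|^2\le d(d+2)\operatorname{tr}\operatorname{Var}[Y].$$
Lemma 5.2 obtains the same constant, on average over time, for laws that need not be uniform, log-concave or stationary. Cones are extremal in both settings.

**Proof Techniques.** Comparing runs through nonexpansive gradient steps is standard [12, 13]. Our examples use three further known ideas: sampling a convex body through a squared-distance penalty [14], the drift of a diffusion toward the wide end of a channel [15], and averaging through a Poisson equation [16].

## 3 Preliminaries

There are $K$ clients with finite datasets. Each record has a loss function on $\mathbb R^d$, and $W^*$ minimizes the average of these losses. We write $r_+=\max\{r,0\}$ and $r_-=\max\{-r,0\}$.

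**Assumption 3.1.** Every record loss is convex with an $L$-Lipschitz gradient, and the learning rate satisfies $0<\eta\le1/L$.

If every record loss is also $\mu$-strongly convex, the instance has *condition number at most* $\kappa=L/\mu$.

**Definition 3.2 (Utility Loss and Gain).** Let $\operatorname{GAP}(W)=\mathbb E\|W-W^*\|^2$. Let $W_t$ and $\widetilde W_t$ be the global parameters after $t$ rounds of undistorted and distorted training. Define
$$\epsilon_u=\frac1T\sum_{t=1}^T\Big(\operatorname{GAP}(\widetilde W_t)-\operatorname{GAP}(W_t)\Big),\qquad 
\Gamma_T=\frac{\sum_{t=1}^T\operatorname{GAP}(W_t)}{\sum_{t=1}^T\operatorname{GAP}(\widetilde W_t)},$$
the latter when its denominator is positive.

**Remark:** Distortion improves utility exactly when $\Gamma_T>1$. The sign of $\epsilon_u$ follows the proof of Theorem 5.1 in [1]. That paper compares client parameters before and after distortion, whereas we compare the global parameters of two complete runs. We use none of its theorems.

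## 4 Privacy-Preserving FL Framework

Each round follows the three steps of [1].

**Step 1: Mini-Batch Generation.** Each client selects its records independently with a fixed probability $p\in(0,1]$, and redraws if the batch is empty.

**Step 2: Parameter Optimization.** Starting from the global parameter, each client takes a gradient step on its average batch loss.

**Step 3: Parameter Distortion.** Each client perturbs its result. The server averages the uploads with weights proportional to dataset sizes.

Let $\mathcal L_t$ be the weighted average of the batch losses, let $G_t=I-\eta\nabla\mathcal L_t$, and let $\delta_t$ be the aggregated perturbation. We give both runs the same batches and the same deterministic starting point, so that
$$W_t=G_t(W_{t-1}),\qquad \widetilde W_t=G_t(\widetilde W_{t-1})+\delta_t. \tag{1}$$
Under Assumption 3.1, $G_t$ is $1$-Lipschitz. With $\mu$-strong convexity, it is $(1-\eta\mu)$-Lipschitz.

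Let $\mathcal G$ be the $\sigma$-field generated by all batches. We consider two classes of distortion.

- *Gaussian distortion:* the vectors $\delta_t\sim\mathcal N(0,\sigma_t^2I_d)$ are independent of each other and of $\mathcal G$, with deterministic $\sigma_t>0$.
- *Unbiased distortion:* $\mathbb E\|\delta_t\|^2<\infty$ and $\mathbb E[\delta_t\mid\mathcal G]=0$.

Our lower bounds hold at every noise level, so they do not depend on the privacy definition used to set that level.

## 5 Theoretical Analysis

### 5.1 Lower Bound for Utility Loss under Gaussian Distortion

We first state the main theorem. Its proof is in Appendix C.

**Theorem 5.1.** *Under Assumption 3.1, every Gaussian distortion satisfies, for every $T\ge1$,*
$$\sum_{t=1}^T\sigma_t^2\operatorname{GAP}(\widetilde W_t)\ \ge\ \frac1{(d+1)^2}\sum_{t=1}^T\sigma_t^2\operatorname{GAP}(W_t)+\frac d2\sum_{t=1}^T\sigma_t^4 .$$
*In particular, if $\sigma_t=\sigma$ for all $t$, then $\Gamma_T<(d+1)^2$ and*
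$$\epsilon_u\ \ge\ \frac{d\sigma^2}2-\frac{d(d+2)}{(d+1)^2}\cdot\frac1T\sum_{t=1}^T\operatorname{GAP}(W_t).$$

**Remark:** The proof uses only that the maps $G_t$ are $1$-Lipschitz and independent of the noise. It therefore also covers several local steps per round, partial participation, shuffling and learning-rate schedules. The point $W^*$ may be replaced by any fixed target, such as a population optimum.

The key fact is that noise cannot move the mean of a run far without creating variance. The next lemma, proved in Appendix B, quantifies this.

**Lemma 5.2 (Bias-Variance Inequality).** *Let $D_0=0$ and $D_t=V_t+\delta_t$, where $\|V_t\|\le\|D_{t-1}\|$ and $\delta_t\sim\mathcal N(0,\sigma_t^2I_d)$ is independent of $V_t$. Then*
$$\sum_{t=1}^T\sigma_t^2\|\mathbb ED_t\|^2\le\frac{d(d+2)}{(d+1)^2}\sum_{t=1}^T\sigma_t^2\Big(\mathbb E\|D_t\|^2-\frac{d\sigma_t^2}2\Big). \tag{2}$$

**Remark:** Since $\mathbb E\|D_t\|^2=\|\mathbb ED_t\|^2+\operatorname{tr}\operatorname{Var}[D_t]$, the accumulated squared bias is at most $d(d+2)$ times the accumulated variance.

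We prove (2) with a potential that depends on the law of $\|D_t\|$. Fix $\alpha\in(0,1)$. For $v\in(0,1]$ and a random vector $V$, define
$$\omega(v)=(v^{-1/d}-1)^2,\qquad \Omega(v)=\int_v^1\omega,\qquad F_V(r)=\alpha+(1-\alpha)\Pr(\|V\|\le r),$$
$$\Phi(V)=\int_0^\infty r^3\,\Omega(F_V(r))\,\mathrm dr.$$
Shrinking $\|V\|$ cannot increase $\Phi$. The following lemma, proved in Appendix A, controls the effect of noise.

**Lemma 5.3 (Growth of the Potential).** *Suppose $\mathbb Ee^{c\|V\|^2}<\infty$ for some $c>0$, and let $B$ be an independent standard Brownian motion in $\mathbb R^d$. Then $s\mapsto\Phi(V+B_s)$ is continuous on $[0,\infty)$, and for $s>0$,*
$$2\frac{\mathrm d}{\mathrm ds}\Phi(V+B_s)\le(d+2)\big(\mathbb E\|V\|^2+sd\big)-(1-\alpha)^2\frac{(d+1)^2}{d}\|\mathbb EV\|^2 .$$

### 5.2 Lower Bound for Utility Loss under Unbiased Distortion

Good conditioning limits the gain of every unbiased mechanism. The proof is in Appendix C.

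**Theorem 5.4.** *Let Assumption 3.1 hold with condition number at most $\kappa$. Every unbiased distortion satisfies, for every $T\ge1$,*
$$\sum_{t=1}^T\operatorname{GAP}(\widetilde W_t)\ge\frac{4\kappa}{(\kappa+1)^2}\sum_{t=1}^T\operatorname{GAP}(W_t).$$

**Remark:** For quadratic losses the maps $G_t$ are affine, so $\mathbb E[\widetilde W_t\mid\mathcal G]=W_t$ and $\epsilon_u\ge0$. Any gain requires nonquadratic losses.

## 6 HFL Instances with Near-optimal Gain

All our instances have one client, $p=1/2$, strongly convex losses satisfying Assumption 3.1, and i.i.d. distortion. Each recursion in (1) is then an iteration of i.i.d. strict contractions. It has a unique invariant law, this law has all moments, and the iterates converge to it in the quadratic Wasserstein distance.

Thus $\Gamma_\infty=\lim_{T\to\infty}\Gamma_T$ is the ratio of the two stationary errors, and it does not depend on the initialization. Below, $c_0>0$ is an absolute constant.

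**Theorem 6.1 (Sharpness of the Constant).** *For every $d\ge2$ and every $\Gamma<(d+1)^2$, there are an instance with two records and a Gaussian distortion such that $\Gamma_\infty>\Gamma$.*

**Remark:** The loss is almost flat on a thin cone, with its minimizer near the base. Sampling noise drives the undistorted run to the apex. Distortion overwhelms this drift and spreads the run over the cone, where most of the volume is near the base. The proof is in Appendix E.

The next two theorems, proved in Appendix F, give the dependence on conditioning.

**Theorem 6.2.** *For all $d\ge2$ and $\kappa\ge6$, there are an instance with condition number at most $\kappa$ and a Gaussian distortion such that $\Gamma_\infty\ge c_0\min\{d^2,\kappa\}$.*

**Theorem 6.3 (Isotropy Is Needed).** *For all $d\ge2$ and $\kappa\ge6$, there is an instance with condition number at most $\kappa$ on which centered normal noise in a single coordinate gives $\Gamma_\infty\ge c_0\kappa$.*

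Let $\Gamma^{\rm G}(d,\kappa)$ be the supremum of $\Gamma_T$ over all $T$, all instances with condition number at most $\kappa$, and all Gaussian distortions of constant variance. Define $\Gamma^{\rm U}(d,\kappa)$ in the same way for unbiased distortions. Combining Sections 5 and 6 gives the following.

**Corollary 6.4 (Optimal Gain).** *For $d\ge2$ and $\kappa\ge6$,*
$$\Gamma^{\rm G}(d,\kappa)=\Theta(\min\{d^2,\kappa\}),\qquad \lim_{\kappa\to\infty}\Gamma^{\rm G}(d,\kappa)=(d+1)^2,\qquad \Gamma^{\rm U}(d,\kappa)=\Theta(\kappa).$$

## 7 Conclusion and Future Works

Parameter distortion can make the utility loss negative, even on strongly convex problems. For isotropic Gaussian noise, the best possible improvement in root mean squared error is a factor of $d+1$.

Our instances are built to be extremal and do not predict gains in typical training. The lower bounds do not cover general per-record clipping, or sampling probabilities chosen from the current iterate as in the algorithm of [1]. These extensions remain open, as does the exact value of $\Gamma^{\rm G}(d,\kappa)$ at finite $\kappa$.

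## Appendix A: Analysis for Lemma 5.3

*Proof.* The function $\Omega$ is $\omega(\alpha)$-Lipschitz on $[\alpha,1]$. Hence
$$|\Phi(X)-\Phi(Y)|\le\tfrac14\omega(\alpha)\,\mathbb E\big|\|X\|^4-\|Y\|^4\big|.$$
Since $\Phi(0)=0$, this gives finiteness and continuity.

Write $F=F_{V+B_s}$, with primes on $F$ denoting derivatives in $r$. The density of $V+B_s$ solves the heat equation. Integrating that equation over the ball of radius $r$ gives
$$\partial_sF=\frac12\Big(F''-\frac{d-1}rF'\Big).$$
The density and its derivatives are bounded and have Gaussian decay, locally uniformly in $s>0$. We may therefore differentiate under the integral and integrate by parts:
$$
\begin{aligned}
2\frac{\mathrm d\Phi}{\mathrm ds}&=-\int_0^\infty r^3\omega(F)\Big(F''-\frac{d-1}rF'\Big)\mathrm dr\\
&=\int_0^\infty\Big[(d+2)r^2\omega(F)F'+r\,\omega'(F)(rF')^2\Big]\mathrm dr .
\end{aligned}\tag{3}
$$

**Bounding the quadratic term.** We have $\omega'\le0$ and $(rF')^2\ge2d\cdot rFF'-d^2F^2$. Thus
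$$r\,\omega'(F)(rF')^2\le2d\cdot r^2F\omega'(F)F'-d^2\,rF^2\omega'(F).$$
Because $\omega'(1)=0$ and $1-F$ has Gaussian decay, another integration by parts gives
$$-\int_0^\infty rF^2\omega'(F)\,\mathrm dr=\frac12\int_0^\infty r^2\,(v^2\omega')'\big|_{v=F}\,F'\,\mathrm dr .$$
Substituting in (3),
$$2\frac{\mathrm d\Phi}{\mathrm ds}\le\int_0^\infty r^2k(F)F'\,\mathrm dr,\qquad k=(d+2)\omega+2d\cdot v\omega'+\frac{d^2}2(v^2\omega')'. \tag{4}$$
The linear operator $\omega\mapsto k$ multiplies $v^{a/d}$ by $\frac12(a+2)(a+d+2)$. As $\omega=v^{-2/d}-2v^{-1/d}+1$, we obtain
$$k(v)=(d+2)-(d+1)v^{-1/d}.$$

**Bounding the two moments.** First,
$$\int_0^\infty r^2F'\,\mathrm dr=(1-\alpha)\mathbb E\|V+B_s\|^2\le\mathbb E\|V\|^2+sd .$$
Second, $\int_0^\infty F^{1/d}F'\,\mathrm dr=\int_\alpha^1v^{1/d}\,\mathrm dv\le d/(d+1)$. The Jensen and Cauchy–Schwarz inequalities then give
$$(1-\alpha)^2\|\mathbb EV\|^2\le\Big(\int_0^\infty rF'\,\mathrm dr\Big)^2\le\frac d{d+1}\int_0^\infty r^2F^{-1/d}F'\,\mathrm dr .$$
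Inserting both bounds in (4) proves the lemma. ∎

## Appendix B: Analysis for Lemma 5.2

*Proof.* Since $\|V_t\|\le\sum_{j<t}\|\delta_j\|$, Lemma 5.3 applies to $V_t$. We have
$$\mathbb EV_t=\mathbb ED_t,\qquad \mathbb E\|V_t\|^2=\mathbb E\|D_t\|^2-d\sigma_t^2,\qquad \Phi(V_t)\le\Phi(D_{t-1}).$$
The last relation holds because $F_{V_t}\ge F_{D_{t-1}}$ and $\Omega$ is decreasing. Integrating Lemma 5.3 over $0<s\le\sigma_t^2$ yields
$$2\Phi(D_t)-2\Phi(D_{t-1})\le\sigma_t^2\Big[(d+2)\Big(\mathbb E\|D_t\|^2-\frac{d\sigma_t^2}2\Big)-(1-\alpha)^2\frac{(d+1)^2}d\|\mathbb ED_t\|^2\Big].$$
The left sides sum to $2\Phi(D_T)\ge0$. So the sum of the right sides is nonnegative for every $\alpha$. Letting $\alpha\to0$ gives (2). ∎

## Appendix C: Analysis for Theorems 5.1 and 5.4

All expectations in this appendix are conditional on $\mathcal G$, so $W_t$ is deterministic. Averaging over $\mathcal G$ at the end gives the stated results.

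Put $D_t=\widetilde W_t-W_t$ and $x_t=W_t-W^*$. For every $q>0$,
$$
\begin{aligned}
\mathbb E\|\widetilde W_t-W^*\|^2&=\|x_t\|^2+2\langle x_t,\mathbb ED_t\rangle+\mathbb E\|D_t\|^2\\
&\ge(1-q^2)\|x_t\|^2+\mathbb E\|D_t\|^2-q^{-2}\|\mathbb ED_t\|^2 .
\end{aligned}\tag{5}
$$

*Proof of Theorem 5.1.* Let $V_t=G_t(\widetilde W_{t-1})-G_t(W_{t-1})$. It is a function of $\delta_1,\dots,\delta_{t-1}$, and $\|V_t\|\le\|D_{t-1}\|$. Hence Lemma 5.2 applies. Take $q^2=d(d+2)/(d+1)^2$, so that $1-q^2=(d+1)^{-2}$. Multiply (5) by $\sigma_t^2$, sum over $t$, and apply (2). ∎

*Proof of Theorem 5.4.* Put $a=1-\eta(L+\mu)/2\in[0,1)$ and $q=(\kappa-1)/(\kappa+1)$. By cocoercivity of the gradient of $\mathcal L_t-\frac\mu2\|\cdot\|^2$, the map $\nabla\mathcal L_t-\frac{L+\mu}2I$ is $\frac{L-\mu}2$-Lipschitz. Therefore
$$D_t=aD_{t-1}+(1-a)R_t+\delta_t,\qquad\text{where }\|R_t\|\le q\|D_{t-1}\|.$$
Taking means and using convexity of the squared norm,
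$$\|\mathbb ED_t\|^2\le a\|\mathbb ED_{t-1}\|^2+(1-a)q^2\,\mathbb E\|D_{t-1}\|^2 .$$
Since $D_0=0$, summation gives $\sum_{t\le T}\|\mathbb ED_t\|^2\le q^2\sum_{t\le T}\mathbb E\|D_t\|^2$.

If $q>0$, sum (5) and use $1-q^2=4\kappa/(\kappa+1)^2$. If $q=0$, then $\mathbb ED_t=0$ and the first line of (5) suffices. ∎

## Appendix D: Invariant Laws for Small Learning Rates

The examples use a standard diffusion limit, which we prove in the form needed. Here $c,C>0$ denote constants independent of $\eta$. From now on, a prime on a state variable denotes its value after one step.

**Lemma D.1.** *Let $f$ be convex with Lipschitz gradient and $\langle\nabla f(w),w\rangle\ge c\|w\|^2-C$. Let $\xi$ have a fixed law with mean zero, covariance $2\tau I$ where $\tau>0$, and finite fourth moment. Let $\pi_\eta$ be an invariant law, with finite fourth moment, of a Markov chain*
$$w'=w-\eta\nabla f(w)+\sqrt\eta\,\xi+e,\qquad\|e\|\le C\eta^2(1+\|w\|),$$
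*where $\xi$ is drawn afresh at each step. Let $\pi\propto \exp(-f/\tau)$. Then $\int\phi\,\mathrm d\pi_\eta\to\int\phi\,\mathrm d\pi$ as $\eta\to0$, for every continuous $\phi$ of at most quadratic growth.*

*Proof.* Put $m=w-\eta\nabla f(w)$. For small $\eta$,
$$\|m\|^2\le(1-c\eta)\|w\|^2+C\eta,\qquad \mathbb E\|m+\sqrt\eta\,\xi\|^4\le\|m\|^4+C\eta(1+\|m\|^2).$$
Adding $e$ changes the fourth moment by at most $C\eta^2(1+\|w\|^4)$. After adjusting constants, $\mathbb E[\|w'\|^4\mid w]\le(1-c\eta)\|w\|^4+C\eta$. So the laws $\pi_\eta$ have uniformly bounded fourth moments, and it suffices to identify their weak limit points.

Let $\mathcal A=\tau\Delta-\nabla f\cdot\nabla$. For $\phi\in C_c^\infty$, Taylor's theorem gives
$$\mathbb E[\phi(w')\mid w]-\phi(w)=\eta\,\mathcal A\phi(w)+O\big(\eta^{3/2}(1+\|w\|^3)\big).$$
Hence every limit point $\nu$ satisfies $\int\mathcal A\phi\,\mathrm d\nu=0$ for all such $\phi$. So does $\pi$, by integration by parts.

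By Echeverría's theorem [17, Theorem 4.9.17], a probability measure with this property is invariant for the diffusion $\mathrm dX=-\nabla f(X)\,\mathrm dt+\sqrt{2\tau}\,\mathrm dB$, which is well posed because its drift is Lipschitz. By Girsanov's theorem its transition laws are equivalent to Lebesgue measure, so it has at most one invariant law. Thus $\nu=\pi$. ∎

## Appendix E: Analysis for Theorem 6.1

*Proof.* Write $w=(u,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix $\beta\in(0,1/4)$ and define
$$\mathcal C=\{(u,y):\|y\|\le\beta u,\ u\le1\},\qquad u^*=\frac{d+1}{d+2},\qquad W^*=(u^*,0).$$
Under the uniform law on $\mathcal C$, the coordinate $u$ has density $d\cdot u^{d-1}$ on $[0,1]$. Hence
$$\mathbb E(u-u^*)^2=\frac d{d+2}-\frac{2d}{d+1}u^*+(u^*)^2=\frac1{(d+2)^2},\qquad \mathbb E\|y\|^2\le\beta^2 .$$
Let $f=\frac12\operatorname{dist}(\cdot,\mathcal C)^2$, which is convex with a $1$-Lipschitz gradient. By dominated convergence as $\tau\to0$, we can fix $\tau>0$ such that the law proportional to $\exp(-f/\tau)$ has
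$$\operatorname{GAP}\le(d+2)^{-2}+2\beta^2. \tag{6}$$

**The instance.** Put $x=u^*-u$, $A=u^*-2\beta>0$ and $\theta=\beta^2/2$, and let
$$g(w)=\tfrac12(y_1-\theta x)_+^2+\tfrac12(-y_1-\theta x)_+^2+\tfrac12(x-A)_+^2 .$$
For $0<\mu\le\eta\le1/5$, the two records have losses
$$\ell_\pm(w)=f(w)+\eta\big(g(w)\pm\theta y_1\big)+\frac\mu2\|w-W^*\|^2 .$$
They are $\mu$-strongly convex and satisfy Assumption 3.1 with $L=2$. Their average is nonnegative and vanishes only at $W^*$. The average sign $\zeta$ in a batch is uniform on $\{-1,0,1\}$.

**The undistorted run.** Consider the compact set
$$\mathcal R=\{0\le x\le A+\beta,\ \ |y_1|\le2\theta,\ \ y_j=0\text{ for }j\ge2\}.$$
On $\mathcal R$ we have $\beta\le u\le1$ and $\|y\|\le\beta^2$. So $\mathcal R\subset\mathcal C$ and $\nabla f=0$ there. With $h=(|y_1|-\theta x)_+$, one step from $\mathcal R$ is
$$
\begin{aligned}
x'&=(1-\eta\mu)x+\eta^2\theta h-\eta^2(x-A)_+,\\
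y_1'&=(1-\eta\mu)y_1-\eta^2h\operatorname{sgn}(y_1)-\eta^2\theta\zeta,
\end{aligned}\tag{7}
$$
and the other coordinates remain zero.

The set $\mathcal R$ is preserved. Indeed, $x'\ge(1-\eta\mu-\eta^2)x\ge0$. Since $x-\eta^2(x-A)_+$ increases with $x$ and $h\le2\theta$,
$$x'\le A+\beta-\eta^2\beta+2\eta^2\theta^2\le A+\beta .$$
Since $|y_1|-\theta\le h\le|y_1|$,
$$|y_1'|\le|y_1|-\eta^2h+\eta^2\theta\le(1-\eta^2)|y_1|+2\eta^2\theta\le2\theta .$$
Thus the invariant law $\nu_\mu$ of the undistorted run is supported on $\mathcal R$.

Fix $\eta$ and let $\mu\to0$. The maps in (7) are continuous and converge uniformly on $\mathcal R$. Hence every weak limit point of $\nu_\mu$ is invariant for (7) with $\mu=0$.

For that chain, $\min\{x,A\}$ never decreases. In a stationary run it is therefore almost surely constant in time. On the event that initially $x<A$, this forces $h=0$ at every step. Then $y_1$ is a random walk with increments $-\eta^2\theta\zeta$, which is almost surely unbounded. Since the run stays in $\mathcal R$, the event has probability zero.

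So every limit point is supported on $\{x\ge A\}$. We can therefore choose $\mu=\mu(\eta)\in(0,\eta]$ such that the stationary undistorted error is at least $A^2-\beta^2$.

**The distorted run.** Take $\sigma^2=2\eta\tau$. Since $\mu\le\eta$, the terms of $\ell_\pm$ other than $f$ change an update by at most $C\eta^2(1+\|w\|)$. Lemma D.1 and (6) show that, for small $\eta$, the stationary distorted error is at most $(d+2)^{-2}+3\beta^2$. Hence
$$\Gamma_\infty\ge\frac{(u^*-2\beta)^2-\beta^2}{(d+2)^{-2}+3\beta^2},$$
and the right side tends to $(d+1)^2$ as $\beta\to0$. ∎

## Appendix F: Analysis for Theorems 6.2 and 6.3

Both examples use a bias that changes sign as the noise grows. In this appendix, $C$ denotes absolute constants. Define
$$\psi(r)=\tfrac12r_+^2+(r+1)_-^2,\qquad\varphi(u,z)=\tfrac12u^2+\tfrac12z^2+\psi(z-u),$$
$$H_\vartheta(u)=-\log\int_{\mathbb R} e^{-\varphi(u,z)/\vartheta}\,\mathrm dz .$$
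The function $\psi$ is convex and minimized at $0$, and $\psi'$ is $2$-Lipschitz. The function $H_\vartheta$ is continuously differentiable. It is convex because marginals of log-concave functions are log-concave [18].

**Lemma F.1.** *There are absolute constants $0<\vartheta_1<\vartheta_2$ with $H_{\vartheta_1}'(0)<0<H_{\vartheta_2}'(0)$.*

*Proof.* Let $z$ have density proportional to $e^{-\varphi(0,z)/\vartheta}$. Integration by parts gives $\mathbb E[z+\psi'(z)]=0$, so
$$\vartheta H_\vartheta'(0)=\mathbb E\,\partial_u\varphi(0,z)=-\mathbb E\psi'(z)=\mathbb Ez. \tag{8}$$
The variable $r=z/\sqrt\vartheta$ has density proportional to $\exp\big(-\frac12r^2-\frac12r_+^2-(r+\vartheta^{-1/2})_-^2\big)$. As $\vartheta\to0$, this function tends to $\exp(-r_+^2-\frac12r_-^2)$, whose normalization has negative mean. As $\vartheta\to\infty$, it tends to $\exp(-r_+^2-\frac32r_-^2)$, whose normalization has positive mean. The means converge by dominated convergence. ∎

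### F.1 Proof of Theorem 6.2

Put $n=d-1$, $\mu=6/\kappa\le1$ and $\lambda=\sqrt{\mu/n}$. On $\mathbb R\times\mathbb R^n$, let
$$f(u,y)=\tfrac12u_-^2+\lambda^2\sum_{j=1}^n\varphi(u,y_j/\lambda)=\tfrac12u_-^2+\tfrac\mu2u^2+\tfrac12\|y\|^2+\lambda^2\sum_{j=1}^n\psi\Big(\frac{y_j-\lambda u}\lambda\Big).$$
This function is $\mu$-strongly convex and minimized at $W^*=0$. The linear map $(u,y)\mapsto(y_j-\lambda u)_j$ has squared norm $1+\mu$. So $\nabla f$ has Lipschitz constant at most $3(1+\mu)\le6$.

Use $2d$ records with losses $f(w)\pm b\eta^{-1/2}w_i$, for $i=1,\dots,d$. The sampling noise in one update is $\sqrt\eta\,\xi$, where the law of $\xi$ does not depend on $\eta$. By symmetry, $\xi$ is centered and its covariance is a positive multiple of $I$.

Put $\tau_i=\lambda^2\vartheta_i$. Choose $b$ to make this covariance $2\tau_1I$, and take $\sigma^2=2\eta(\tau_2-\tau_1)$. By Lemma D.1, as $\eta\to0$ the two stationary errors converge to the second moments of the laws $\pi_i\propto e^{-f/\tau_i}$, $i=1,2$. Under $\pi_i$, the coordinate $u$ has density proportional to $e^{-U_i}$, where
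$$U_i(u)=\frac{u_-^2}{2\tau_i}+nH_{\vartheta_i}(u).$$

**The undistorted run.** By Lemma F.1, $H'_{\vartheta_1}\le0$ on $(-\infty,3a]$ for an absolute constant $a>0$. The density of $u$ is nondecreasing there, so $\Pr(|u|\le a)\le\Pr(a<u\le3a)$. Hence $\mathbb E_{\pi_1}u^2\ge a^2/2$.

**The distorted run.** Let $\gamma=H'_{\vartheta_2}(0)>0$ and take expectations under $\pi_2$. Convexity gives $U_2'\ge n\gamma$ for $u>0$, and $U_2'\le u/\tau_2+n\gamma$ for $u<0$. Integration by parts yields
$$n\gamma\,\mathbb Eu_+^2\le\mathbb E[u_+^2U_2']=2\mathbb Eu_+,\qquad \frac{\mathbb Eu_-^2}{\tau_2}-n\gamma\,\mathbb Eu_-\le\mathbb E[-u_-U_2']=\Pr(u<0)\le1 .$$
With Cauchy–Schwarz, these imply
$$\mathbb Eu_+^2\le\frac4{(n\gamma)^2},\qquad\mathbb Eu_-^2\le2\tau_2+(n\gamma\tau_2)^2 .$$
The function $f-\frac12\|y\|^2$ is convex and minimized at $0$. Therefore $\mathbb E\|y\|^2\le\mathbb E\langle\nabla f(w),w\rangle=d\tau_2$.

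Since $n\tau_2=\mu\vartheta_2$, the total error is at most $C(d^{-2}+\kappa^{-1})$. Taking $\eta$ small proves the theorem. ∎

### F.2 Proof of Theorem 6.3

It suffices to treat $d=2$, since further coordinates can be given the loss $\frac12w_i^2$ and no noise.

Let $\mu=6/\kappa$ and $f(u,y)=\mu\varphi(u,y/\sqrt\mu)$. As above, $f$ is $\mu$-strongly convex, has a $6$-Lipschitz gradient, and is minimized at $0$. Use two records with losses $f\pm\sqrt{3\vartheta_1\mu/\eta}\;y$. The distortion is $(0,s\sqrt{\eta\mu}\,N)$, where $N\sim\mathcal N(0,1)$ and $s\ge0$. In terms of $z=y/\sqrt\mu$, one step is
$$u'=u-\eta\mu\,\partial_u\varphi(u,z),\qquad z'=z-\eta\,\partial_z\varphi(u,z)+\sqrt\eta\,\big(sN-\sqrt{3\vartheta_1}\,\zeta\big), \tag{9}$$
with $\zeta$ uniform on $\{-1,0,1\}$.

Let $\hat z$ follow the second recursion, with the same noise but with $u$ held at $0$. This chain does not depend on $\mu$, and its steps are $(1-\eta)$-Lipschitz. Let $m(s)$ be the stationary mean of $\partial_u\varphi(0,\hat z)$. By contraction, $m$ is continuous.

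By Lemma D.1, Lemma F.1 and (8), we can fix an absolute $\eta\le1/6$ with
$$m(0)<0<m\big(\sqrt{2(\vartheta_2-\vartheta_1)}\big).$$
Thus $m(s^*)=0$ for some absolute $s^*>0$. Below, $(u,z,\hat z)$ is jointly stationary and $\|\cdot\|_2$ is the $L^2$ norm.

**The undistorted run ($s=0$).** From (9), $|z'-\hat z'|\le(1-\eta)|z-\hat z|+2\eta|u|$. Hence $\|z-\hat z\|_2\le2\|u\|_2$. Stationarity of $u$ gives $\mathbb E\,\partial_u\varphi(u,z)=0$, so
$$|m(0)|\le3\|u\|_2+2\|z-\hat z\|_2\le7\|u\|_2 .$$
The stationary error is therefore at least the absolute constant $m(0)^2/49$.

**The distorted run ($s=s^*$).** Let $P$ be the transition operator of $\hat z$. Since $m(s^*)=0$, contraction shows that
$$\chi=\sum_{j\ge0}P^j\,\partial_u\varphi(0,\cdot)$$
converges, is $2/\eta$-Lipschitz, and satisfies $\chi-P\chi=\partial_u\varphi(0,\cdot)$.

Put $\hat u=\eta\mu\chi(\hat z)$ and $\hat w=(\hat u,\sqrt\mu\,\hat z)$. Then $\|\hat u\|_2\le C\mu$ and $\|\hat w\|_2\le C\sqrt\mu$. Moreover,
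$$\hat u'=\hat u-\eta\mu\,\partial_u\varphi(0,\hat z)+\eta\mu M,\qquad M=\chi(\hat z')-P\chi(\hat z).$$
Here $\|M\|_2\le C$, and $M$ has mean zero given the current state. The common noise cancels in the difference between $w=(u,y)$ and $\hat w$:
$$w'-\hat w'=\big(w-\eta\nabla f(w)\big)-\big(\hat w-\eta\nabla f(\hat w)\big)-r-(\eta\mu M,0),$$
where $r=\eta\big(\nabla f(\hat w)-\nabla f(0,\sqrt\mu\,\hat z)\big)$. Since $\nabla f=(\mu\,\partial_u\varphi,\sqrt\mu\,\partial_z\varphi)$, we have $\|r\|_2\le C\sqrt\mu\,\|\hat u\|_2\le C\mu^{3/2}$.

Let $S=\|w-\hat w\|_2$. The term containing $M$ is orthogonal in $L^2$ to the others. Stationarity, contraction and convexity of the square give
$$S^2\le\big((1-\eta\mu)S+C\mu^{3/2}\big)^2+C\mu^2\le(1-\eta\mu)S^2+C\mu^2 .$$
Hence $S^2\le C\mu$. The stationary distorted error is at most $(S+\|\hat w\|_2)^2\le C/\kappa$, and so $\Gamma_\infty\ge c_0\kappa$. ∎
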